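\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\s}{\mathrm{s}}
\newcommand{\op}{\mathrm{o}}

\begin{document}

\title{NP-Hardness of Capacity Approximation and Power Control for Gaussian Vector Multiple Access Wiretap Channels with Confidential and Open Messages}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives worst-case computational lower bounds for Gaussian vector multiple access wiretap channels with confidential and open messages. The channels have $K$ single-antenna users, a common power $P$, gains in $\{0,1\}$, and a growing number of antennas at the legitimate receiver (Bob) and the eavesdropper (Eve). We first allow arbitrary codes. For every fixed $\epsilon>0$, it is NP-hard to approximate the secrecy sum capacity within $K^{1-\epsilon}\log P$ bits, where $P$ is part of the input and $\log P$ of order $K^\epsilon$ suffices. The same holds when open bits are counted with any fixed weight below one, whereas weight one gives a closed form. For weights in $(27/28,1)$, the hardness extends to every rate region between the independent-decoding region of Xu, Yang, Wong, and Caire and the capacity region. The converse rests on an entropy inequality for graphs that are not $3$-colorable, whose loss is polynomial in the size of the graph and independent of the block length. We then consider i.i.d.\ Gaussian codebooks without artificial noise. At a constant power depending only on $\epsilon$, it is NP-hard to decide whether independent decoding keeps a fraction $1-\epsilon$ of Bob's sum capacity secret, or joint decoding gives zero secrecy rate for every power allocation.
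\end{abstract}

\section{Introduction}

In a wireless uplink, only part of the traffic is usually sensitive. The remaining traffic need not be hidden, and it can help to hide the sensitive part, since an eavesdropper receives the superposition of all signals. To exploit this, a designer has to decide which users transmit and whose signals cover whose. It is therefore natural to ask how well these decisions can be made, and how accurately the resulting capacity can be computed, when there are many users.

The multiple access wiretap (MAC-WT) channel with confidential and open messages was studied by Tekin and Yener \cite{TY}, who also proposed cooperative jamming. Xu, Yang, Wong, and Caire \cite{XYWC} derived achievable regions for joint and for independent decoding at Bob, and extended them to the Gaussian vector (GV) channel. They gave iterative algorithms for the two resulting sum secrecy rate problems, which came close to exhaustive search in simulations with up to four users. Larger regions were obtained in \cite{XWC1,XWC2}, and a faster precoder design in \cite{XWC3}. At high power, structured signals can outperform Gaussian codebooks. In this regime, the pre-log of the secrecy sum capacity was found for almost all single-antenna channels in \cite{XU}, and for a symmetric class of two-user multi-antenna channels in \cite{MU}. These results leave room for the hope that a better algorithm would approximate the Gaussian optimum on every channel, and that a better region would be both tractable and within a bounded gap of capacity.

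Known lower bounds do not settle these questions. In \cite{LZ}, sum rate maximization in interference networks was shown to be NP-hard when interference is treated as noise. Such a result concerns one rate formula, and a better code could remove the difficulty. In \cite{LS}, graph coloring was reduced to the design of network codes over a prescribed alphabet. Without any bound on the alphabet, several exact questions about entropies are undecidable \cite{Li,KY,Ya}. Recently, Wydaeghe \cite{Wy} constructed Gaussian relay and interference networks with noncomputable capacities. These undecidability results concern exact values or arbitrary precision, and they are compatible with efficient approximation within a bounded gap. An obstruction to such an approximation has to survive an error that grows with $\log P$.

In this paper, we give such an obstruction for the model of \cite{XYWC}. We use single-antenna users and $0/1$ gains, and let the numbers of users and of receive antennas grow. The contributions are as follows.

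$\bullet$ For every fixed $\epsilon>0$, the secrecy sum capacity is NP-hard to approximate within $K^{1-\epsilon}\log P$ bits when $\log P$ is of order $K^\epsilon$. On our channels, the error $K\log(1+P)$ is trivial. The converse covers all block lengths and all stochastic encoders, and the result persists when open bits receive any fixed weight $\mu<1$.

$\bullet$ For $27/28<\mu<1$, the higher of the two rates in our reduction is attained by the independent-decoding scheme of \cite{XYWC}. Hence every achievable region that improves on that scheme inherits the hardness.

$\bullet$ We prove an entropy inequality that rules out ``approximate $3$-colorings by sums of random variables'' of a graph that is not $3$-colorable. Its loss on a graph with $m$ vertices is only $O(m^4)$.

$\bullet$ For the two Gaussian sum secrecy rate problems of \cite{XYWC}, it is NP-hard to distinguish optimum zero from optimum at least $1-\epsilon$ times Bob's sum capacity, already at a constant power depending on $\epsilon$.

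Section~II gives the model and the results on capacity. Section~III states the entropy inequality, Section~IV treats Gaussian power control, and Section~V concludes. The proofs are in the appendices.

Notations: logarithms are to base $2$, $[x]^+=\max(x,0)$, and $[m]=\{1,\dots,m\}$. A set in a subscript denotes the corresponding collection of variables. ``It is NP-hard to distinguish (a) from (b)'' means that a deterministic polynomial-time reduction maps the yes-instances of an NP-complete problem to (a) and its no-instances to (b). Fixed parameters $\epsilon$ and $\mu$ are rational, and $P$ is written in binary.

\section{GV MAC-WT Channel}

\subsection{Channel Model}

The users in $\mathcal K=[K]$ have one antenna each, while Bob and Eve have $B$ and $E$ antennas. They observe
\begin{equation}
\bm Y=\sum_{k}\bm h_kX_k+\bm N_{\rm B},\qquad
\bm Z=\sum_{k}\bm g_kX_k+\bm N_{\rm E}.
\end{equation}
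The gains are constant and known to all, and the noise entries are i.i.d.\ $\mathcal{CN}(0,1)$. Every codeword of length $n$ has squared norm at most $nP$. We call the channel \emph{elementary} if all gains are in $\{0,1\}$ and each user is heard by exactly one antenna of Bob.

User $k$ has a confidential message $M_k^\s$ and an open message $M_k^\op$, of rates $R_k^\s$ and $R_k^\op$. The messages are independent and uniform, and the encoders may use independent private randomness. As in \cite{XYWC}, a rate tuple is achievable if Bob can decode all messages with vanishing average error probability while $\frac1nI(M_{\mathcal K}^\s;\bm Z^n)\to0$. The capacity region is the closure of the set of achievable tuples. For $\mu\in[0,1]$, let $C_\mu$ be the maximum over this region of
\begin{equation}
R_\mu=\sum_k\left(R_k^\s+\mu R_k^\op\right).
\end{equation}
Thus $C_0$ is the secrecy sum capacity, and $C_1=\log\det(\bm I+P\sum_k\bm h_k\bm h_k^H)$ is Bob's ordinary sum capacity. An elementary channel satisfies $0\le C_\mu\le K\log(1+P)$.

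For independent inputs $X_k\sim\mathcal{CN}(0,f_k)$ with $0\le f_k\le P$, the independent-decoding region of \cite[Lemma~4]{XYWC} is given by
\begin{equation}\label{region}
R_k^\s+R_k^\op\le I(X_k;\bm Y),\ \forall k\in\mathcal K,\qquad
\sum_{k\in\mathcal S}R_k^\s\le\Big[\sum_{k\in\mathcal S}I(X_k;\bm Y)-I(X_{\mathcal S};\bm Z)\Big]^+,\ \forall\mathcal S\subseteq\mathcal K.
\end{equation}
We denote the union of these regions over $\bm f=(f_1,\dots,f_K)$ by $\hat{\mathcal R}$.

\subsection{Main Results}

\begin{theorem}\label{thm:cap}
Fix $\mu\in[0,1)$ and $\epsilon\in(0,1)$. Given an elementary channel and a number $D$, it is NP-hard to distinguish the following cases:
\begin{itemize}
\item[(a)] $C_\mu\ge D\log P-K/2$ for every $P\ge4$;
\item[(b)] $C_\mu\le(D-K^{1-\epsilon})\log P$ for every $P$ with $\log P\ge K^\epsilon$.
\end{itemize}
\end{theorem}

\noindent\textbf{\textit{Proof:}} See Appendix~\ref{app:cap}.\hfill$\Box$

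Our scheme for case (a) uses cooperative jamming. When open bits are valued almost as highly as confidential ones, a different channel makes the simplest scheme of \cite{XYWC} sufficient.

\begin{theorem}\label{thm:sand}
If $27/28<\mu<1$, Theorem~\ref{thm:cap} remains true when (a) is replaced by the stronger condition that, for every $P\ge4$, some tuple in $\hat{\mathcal R}$ has $R_\mu\ge D\log P-K/2$.
\end{theorem}

\noindent\textbf{\textit{Proof:}} See Appendix~\ref{app:sand}.\hfill$\Box$

\begin{corollary}\label{cor}
Fix $\mu\in[0,1)$ and $\epsilon\in(0,1)$, and consider elementary channels with $P=2^{\lceil K^\epsilon\rceil}$.
\begin{enumerate}
\item It is NP-hard to approximate $C_\mu$ within $K^{1-\epsilon}\log P$ bits.
\item If $\mu>27/28$, the same holds for the supremum of $R_\mu$ over any region that, for every channel, contains $\hat{\mathcal R}$ and is contained in the capacity region.
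\item Unless $\mathsf{NP}=\mathsf{coNP}$, no family of upper bounds on $C_\mu$ with polynomial-size certificates, checkable in polynomial time, always contains a bound within $K^{1-\epsilon}\log P$ of $C_\mu$.
\end{enumerate}
\end{corollary}

\noindent\textbf{\textit{Proof:}} Apply the theorems with $\epsilon/2$. The two cases are then at least $\frac12K^{1-\epsilon/2}\log P$ apart, which exceeds twice the allowed error for large $K$. This proves 1) and 2). A family of bounds as in 3) would certify every instance of case (b), and would thus put a coNP-complete problem in $\mathsf{NP}$.\hfill$\Box$

\begin{remark}
The channels in the reductions do not depend on $P$. Letting $P\to\infty$ shows that the sum secure degrees of freedom, $\limsup_{P\to\infty}C_0/\log P$, are NP-hard to approximate within $K^{1-\epsilon}$. Taking $\log P$ to be a large polynomial shows that, unless $\mathsf P=\mathsf{NP}$, no polynomial-time computable expression is within $\mathrm{poly}(K,B,E)$ bits of $C_0$ for all channels and powers.
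\end{remark}

\section{An Entropy Inequality for Graphs}\label{sec:ent}

Both converses use the same inequality. Let $\mathcal G$ be a simple graph on $[m]$, where $m\ge3$, and take the colors from $\mathbb Z_3$. A \emph{triple} $T$ is any set of three vertices. Let $\mathcal A_T$ be the set of proper colorings $\alpha=(\alpha_v)_{v\in T}$ of the subgraph induced by $T$. Then $6\le|\mathcal A_T|\le27$.

The random variables in this section have finite support in a torsion-free abelian group. For two distributions, define
\begin{equation}
\kappa(A|J)=H(A+J)-H(J)=I(A;A+J),
\end{equation}
where $A$ and $J$ are always taken to be independent. This is the information about $A$ that leaks through the mask $J$.

Suppose that we are given a distribution $X_{T,\alpha}$ for each triple $T$ and $\alpha\in\mathcal A_T$, and a distribution $J_{v,a}$ for each vertex $v$ and color $a$. Let $S_T=\sum_{\alpha}X_{T,\alpha}$, with independent summands. An \emph{$r$-sum} is a sum of at most $r$ random variables, with arbitrary dependence, each distributed as $X_{T,\alpha}$ or $-X_{T,\alpha}$ for some $(T,\alpha)$.

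\begin{theorem}\label{thm:ent}
Suppose that $L,\eta\ge0$ satisfy
\begin{align}
H(w)&\le L+\eta&&\text{for every $81$-sum }w,\label{H1}\\
H(S_T)&\ge L-\eta&&\text{for every triple }T,\label{H2}\\
\sum_aH(J_{v,a})+2\sum_{T\ni v}\sum_{\alpha\in\mathcal A_T}\kappa(X_{T,\alpha}|J_{v,\alpha_v})&\le L+\eta&&\text{for every vertex }v.\label{H3}
\end{align}
If $\mathcal G$ is not $3$-colorable, then $L\le c\,m^4\eta$, where $c$ is an absolute constant.
\end{theorem}

\noindent\textbf{\textit{Proof:}} See Appendix~\ref{app:ent}.\hfill$\Box$

If $\mathcal G$ has a proper coloring, then $\eta/L$ can be arbitrarily small: take the variables that agree with the coloring uniform on a long integer interval, and set the others to zero. Theorem~\ref{thm:ent} says that no use of time sharing, symbol extension, or lattices can imitate this on a graph without a coloring.

The difficulty is the polynomial loss. Splitting a signal according to the colors of all vertices produces $3^m$ pieces, each with its own error. Such a loss would require $\log P$ to be exponential in $m$, which is useless for the finite-power reduction. We instead work with $2^{3^m}$ independent signals and only permute their pieces, so that the error \emph{per signal} stays polynomial.

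Amortizing over all Boolean functions is an idea from Potechin's branching programs \cite{Po} and Razborov's bound on submodular measures \cite{Ra}. Testing all triples, including those without edges, follows the commutation tests for entangled games \cite{IKM}. Group relations were encoded in entropies in \cite{Li,KY,Ya}. We also use standard entropy sumset estimates \cite{Ru,Tao} and conditionally independent copies \cite{ZY}, and we prove the versions that we need.

\section{Sum Secrecy Rate Maximization for the GV MAC-WT Channel}

For single-antenna users, the two precoder design problems of \cite{XYWC} maximize
\begin{equation}
R_{\rm joint}^\s(\bm f)=\big[I(X_{\mathcal K};\bm Y)-I(X_{\mathcal K};\bm Z)\big]^+,\qquad
R_{\rm inde}^\s(\bm f)=\Big[\sum_kI(X_k;\bm Y)-I(X_{\mathcal K};\bm Z)\Big]^+
\end{equation}
over $\bm f\in[0,P]^K$, where $X_k\sim\mathcal{CN}(0,f_k)$. Since the inputs are independent, $0\le R_{\rm inde}^\s\le R_{\rm joint}^\s\le C_1$. The joint-decoding optimum is attained in $\{0,P\}^K$ \cite{Lee}, \cite[Lemma~6]{XYWC}, which leads to a search over $2^K$ points. The next theorem shows that even the two ends of the interval $[0,C_1]$ are hard to tell apart.

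\begin{theorem}\label{thm:pow}
For every $\epsilon\in(0,1)$ there is a constant $P_0$ such that, given an elementary channel, it is NP-hard to distinguish the following cases:
\begin{itemize}
\item[(a)] for every $P\ge P_0$, some $\bm f\in\{0,P\}^K$ has $R_{\rm inde}^\s(\bm f)\ge(1-\epsilon)C_1>0$;
\item[(b)] $R_{\rm joint}^\s(\bm f)=0$ for every $\bm f\in[0,\infty)^K$.
\end{itemize}
\end{theorem}

\noindent\textbf{\textit{Proof:}} See Appendix~\ref{app:pow}.\hfill$\Box$

\begin{remark}
For rational powers, positivity of $R_{\rm joint}^\s$ is decided by comparing two determinants. Hence, unless $\mathsf P=\mathsf{NP}$, every polynomial-time power control algorithm returns secrecy rate exactly zero on some channel whose optimum is at least $(1-\epsilon)C_1$. This applies to the algorithms of \cite{XYWC,XWC3} when they are stopped after polynomially many steps. Case (b) concerns the Gaussian rate formula only. It does not exclude positive secrecy rates with jamming or structured inputs.
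\end{remark}

\section{Conclusions}

We have proved two worst-case limits on improving the results of \cite{XYWC}. Unless $\mathsf P=\mathsf{NP}$, their Gaussian power control problems admit no polynomial-time approximation within any factor, and no polynomial-time computable formula gives the secrecy sum capacity within $K^{1-\epsilon}\log P$ bits for all channels and powers. The second result comes from replicating a channel with an inverse-polynomial relative gap, and it needs a power that grows with $K$. It remains open whether the capacity itself is hard to approximate within a constant factor, or at constant power.

\appendices

\section{Proof of Theorem~\ref{thm:cap}}\label{app:cap}

We reduce from graph $3$-colorability, which is NP-complete \cite{GJS}. We use the notation of Section~\ref{sec:ent} and put $\tau=\binom m3$. Constants in $O(\cdot)$ depend only on $\mu$. By adding isolated vertices, we may assume that $m$ exceeds any required constant.

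\subsection{Reduction to a Basic Channel}\label{sub:basic}

It suffices to construct in polynomial time a number $D_0$ and an elementary channel with $K_0$ users, $6\tau\le K_0\le m^4$, such that the following hold for all $P\ge4$.
\begin{itemize}
\item[(B1)] If $\mathcal G$ is $3$-colorable, then $C_\mu\ge D_0\log P-2\tau$.
\item[(B2)] Otherwise, for every achievable tuple, $\Delta=[D_0\log P-R_\mu]^+$ satisfies $\log P\le O(m^6(\Delta+m^4))$.
\end{itemize}
Indeed, take $t=m^{\lceil11/\epsilon\rceil}$ disjoint copies, and put $K=tK_0$ and $D=tD_0$. Then (B1) gives case (a), since $2\tau t\le K/2$.

For case (b), note that the messages and signals of different copies are independent. An achievable tuple therefore restricts to an achievable tuple on each copy. If $\log P\ge K^\epsilon\ge m^{11}$, then (B2) gives $\Delta\ge m^{-7}\log P$ on each copy. The total deficit is at least
\[
tm^{-7}\log P\ge Km^{-11}\log P\ge K^{1-\epsilon}\log P.
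\]

\subsection{Quantization}

Fix an achievable tuple on an elementary channel with at most $m^4$ users, and a corresponding code of sufficiently large length $n$. Put
\[
L=n\log P,\qquad\lambda=n\log m,\qquad\eta_0=n(\Delta+m^4),
\]
so that $m^3\lambda\le\eta_0$. As in deterministic approximations of Gaussian channels \cite{BT}, let $\bar X_k\in\mathbb Z[\mathrm i]^n$ be the codeword with its real and imaginary parts rounded toward zero. Let $\bar Y_j$ and $\bar Z_j$ be the noiseless outputs of the antennas under these inputs.

Write $M$ for all messages and $M^\s$ for the confidential ones. Let $M_{(j)}$ be the messages of the users heard by Bob's antenna $j$, and let $\rho_j=H(M_{(j)})$. We ignore the rounding of message set sizes.

\begin{lemma}\label{lem:quant}
(i) A sum of at most $m^4$ arbitrarily dependent terms, each distributed as some $\pm\bar X_k$, has entropy at most $L+O(\lambda)$.

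(ii) For each antenna $j$ of Bob, $H(M_{(j)}|\bar Y_j)\le O(\lambda)$. Hence
\begin{equation}\label{fano}
\rho_j\le H(\bar Y_j)-H(\bar Y_j|M)+O(\lambda)\le L+O(\lambda).
\end{equation}

(iii) For each set $\mathcal J$ of Eve's antennas, $I(M^\s;\bar Z_{\mathcal J})\le O(|\mathcal J|\lambda)$.
\end{lemma}

\noindent\textbf{\textit{Proof:}} If $\xi\in\mathbb Z[\mathrm i]^n$ and $\mathbb E\|\xi\|^2\le ns$, then $H(\xi)\le n\log(\pi\mathrm e(s+1/6))$. To see this, add uniform noise on the centered unit squares and apply the Gaussian maximum entropy bound. Taking $s=m^8P$ proves (i).

The pairs $(M_{(j)},Y_j^n)$ are independent over $j$, so Fano's inequality gives $H(M_{(j)}|Y_j^n)=o(n)$. Moreover,
\[
I(M_{(j)};Y_j^n|\bar Y_j)\le h(Y_j^n-\bar Y_j)-n\log(\pi\mathrm e)\le n\log(1+2m^8).
\]
This proves (ii). Finally, the difference between $\bar Z_j$ and the rounding of $Z_j^n$ has mean squared norm $O(nm^8)$. Thus $H(\bar Z_j|Z_j^n)\le O(\lambda)$, and (iii) follows from the secrecy condition.\hfill$\Box$

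Part (i) gives \eqref{H1} for the quantized inputs with $\eta=O(\lambda)$. We repeatedly use two further facts. The inputs remain independent given any collection of messages, and a sum of independent variables has at least the entropy of any partial sum.

\subsection{Channel and Coding Scheme}

There are \emph{data users} $(T,\alpha)$ for $\alpha\in\mathcal A_T$, \emph{helpers} $(T,\alpha,v)$ for $\alpha\in\mathcal A_T$ and $v\in T$, and \emph{vertex users} $(v,a)$ for $v\in[m]$ and $a\in\mathbb Z_3$. All of them may send both kinds of messages. Apart from noise, the outputs are
\begin{equation}
Y_T=\sum_\alpha X_{T,\alpha},\qquad
Y_{v,a}=X_{v,a}+\sum_{T\ni v}\ \sum_{\alpha:\alpha_v=a}X_{T,\alpha,v},\qquad
Z_{T,\alpha,v}=X_{T,\alpha}+X_{T,\alpha,v}.
\end{equation}
Set $D_0=\tau+2m$. The number of users is between $24\tau$ and $108\tau+3m$.

Let $y$ be a proper coloring, with restriction $y_T$ to $T$. The helpers $(T,y_T,v)$ send independent $\mathcal{CN}(0,P-1)$ noise. The users $(T,y_T)$ and the users $(v,a)$ with $a\ne y_v$ send confidential messages, and all other users are silent. A noise sequence that violates the power constraint is replaced by zero. This has vanishing probability and changes the leakage by $o(n)$.

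Each active data user has its own Gaussian wiretap channel, with signal-to-noise ratios $P$ at Bob and $3$ at Eve. It therefore attains the secrecy rate $\log(1+P)-2$ \cite{LH}. Each of the $2m$ active vertex users attains $\log(1+P)$ and is not heard by Eve. These subsystems are independent, which proves (B1).

\subsection{Converse}

Let $M_T^\s$ be the confidential messages of the data users $(T,\cdot)$, and let $\rho_T^\s=H(M_T^\s)$. Let $M_{\rm h}$ be all messages of all helpers, and let $o_T$ be the entropy of the open messages of the helpers $(T,\cdot,\cdot)$. Define
\[
J_{v,a}=\sum_{T\ni v}\sum_{\alpha:\alpha_v=a}\bar X_{T,\alpha,v},\qquad
b_v=\sum_aH(J_{v,a}|M_{\rm h}),\qquad d_T=L-\rho_T^\s+o_T.
\]
By \eqref{fano}, $d_T\ge-O(\lambda)$. As in the helper converse of \cite{XU}, jamming entropy is lost to Bob. Indeed, $H(\bar Y_{v,a}|M)\ge H(J_{v,a}|M_{\rm h})$, so
\begin{equation}\label{vertexrate}
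\sum_a\rho_{v,a}\le3L-b_v+O(\lambda).
\end{equation}

Fix $v\in T$ and write $\bar Z_{T,v}=(\bar Z_{T,\alpha,v})_\alpha$. Only the helpers $(T,\cdot,\cdot)$ affect this observation. Their confidential messages are part of $M^\s$, and their open messages have entropy $o_T$. Lemma~\ref{lem:quant}(iii) and the chain rule thus give
\begin{equation}\label{leak}
I(M_T^\s;\bar Z_{T,v}|M_{\rm h})\le o_T+O(\lambda).
\end{equation}
Since $\bar Y_T=\sum_\alpha\bar Z_{T,\alpha,v}-\sum_\alpha\bar X_{T,\alpha,v}$, grouping the last sum by $\alpha_v$ gives $H(\bar Y_T|\bar Z_{T,v},M_{\rm h})\le b_v$. With \eqref{leak} and Lemma~\ref{lem:quant}(ii), this yields $\rho_T^\s\le o_T+b_v+O(\lambda)$, that is, $L-b_v\le d_T+O(\lambda)$. Averaging over the $3\tau/m$ triples that contain $v$, and then summing over $v$, we obtain
\begin{equation}\label{avg}
\sum_v[L-b_v]^+\le\frac m\tau\sum_T[d_T]^++O(m\lambda).
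\end{equation}

Open bits have weight $\mu$. Hence \eqref{fano} and \eqref{vertexrate} imply
\begin{align*}
nR_\mu&\le\sum_T\big(\mu\rho_T+(1-\mu)(\rho_T^\s-o_T)\big)+\sum_{v,a}\rho_{v,a}\\
&\le D_0L-(1-\mu)\sum_Td_T+\sum_v(L-b_v)+O(m^3\lambda).
\end{align*}
We may assume that $m/\tau\le(1-\mu)/2$. Substituting \eqref{avg} then gives
\begin{equation}
\frac{1-\mu}2\sum_T[d_T]^++\sum_v[b_v-L]^+\le O(\eta_0).
\end{equation}
Since $\rho_T^\s\le L+O(\lambda)$, it follows that
\[
b_v\le L+O(\eta_0),\qquad o_T\le O(\eta_0),\qquad\rho_T^\s\ge L-O(\eta_0).
\]
By Lemma~\ref{lem:quant}(ii), $I(M_T^\s;\bar Y_T)\ge L-O(\eta_0)$. This proves \eqref{H2} for the distributions $\bar X_{T,\alpha}$ with $\eta=O(\eta_0)$. It also gives $H(\bar X_{T,\alpha}|M_T^\s)\le H(\bar Y_T|M_T^\s)\le O(\eta_0)$. Together with \eqref{leak}, this shows that
\begin{equation}\label{mask}
I(\bar X_{T,\alpha};\bar X_{T,\alpha}+\bar X_{T,\alpha,v}\,|\,M_{\rm h})\le O(\eta_0).
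\end{equation}

Given $M_{\rm h}$, the data inputs keep their distributions, and $J_{v,\alpha_v}$ is $\bar X_{T,\alpha,v}$ plus independent terms. By data processing, \eqref{mask} remains true with $J_{v,\alpha_v}$ in place of $\bar X_{T,\alpha,v}$. Now evaluate the left side of \eqref{H3} with the conditional distributions of the $J_{v,a}$ given $M_{\rm h}$. Its mean is at most $L+O(m^2\eta_0)$. For each $v$, fix a value of $M_{\rm h}$ at which it is at most its mean. Theorem~\ref{thm:ent} then applies with $\eta=O(m^2\eta_0)$ and gives $L\le O(m^6\eta_0)$. This is (B2), and Theorem~\ref{thm:cap} follows.

\section{Proof of Theorem~\ref{thm:sand}}\label{app:sand}

We keep the data users and the vertex users, and remove the helpers. Apart from noise, the outputs are now
\begin{equation}
Y_T=\sum_\alpha X_{T,\alpha},\qquad Y_v=\sum_aX_{v,a},\qquad
Z_{v,a}=X_{v,a}+\sum_{T\ni v}\ \sum_{\alpha:\alpha_v=a}X_{T,\alpha}.
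\end{equation}
Set $D_0=\tau+\mu m$. We prove (B1) with a tuple in $\hat{\mathcal R}$, and then (B2). The replication in Appendix~\ref{sub:basic} then completes the proof.

\subsection{Coding Scheme}

Given a proper coloring $y$, assign power $P$ to the users $(T,y_T)$ and $(v,y_v)$, and zero to the others. Every active user has $I(X_k;\bm Y)=\log(1+P)$. For an active data user, the mutual information with $\bm Z$ given all other data inputs is $\log(1+3P/(1+P))\le2$. For an active vertex user, the mutual information with $\bm Z$ given all other inputs is $\log(1+P)$.

Let $\mathcal S$ contain $s_1$ active data users and $s_2$ active vertex users. The chain rule, with the data users first, and the independence of the inputs give
\[
I(X_{\mathcal S};\bm Z)\le2s_1+s_2\log(1+P).
\]
Hence \eqref{region} holds if $(R_k^\s,R_k^\op)$ is $(\log(1+P)-2,\,2)$ for the active data users and $(0,\,\log(1+P))$ for the active vertex users. This tuple has $R_\mu\ge D_0\log P-2\tau$. The same verification applies to a disjoint union of copies.

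\subsection{Converse}

Let $R^\s$ and $R^\op$ be the sum rates. Put $\delta_j=L-\rho_j\ge-O(\lambda)$ and
$\delta=\sum_j\delta_j=(\tau+m)L-nR^\s-nR^\op$. For a user $k$ on antenna $j$, Lemma~\ref{lem:quant} gives
\begin{equation}\label{full}
H(\bar Y_j)\ge L-\delta_j-O(\lambda),\qquad H(\bar X_k|M)\le H(\bar Y_j|M)\le\delta_j+O(\lambda).
\end{equation}
Each antenna of Bob hears at most $27$ users. Therefore
\[
H(\bar Z)\le I(M^\s;\bar Z)+nR^\op+\sum_kH(\bar X_k|M)\le nR^\op+27\delta+O(m^3\lambda).
\]
Let $\iota$ be the mutual information between $\bar Z$ and all quantized data inputs. Given these inputs, the entropy of $\bar Z$ is
$\sum_{v,a}H(\bar X_{v,a})\ge\sum_vH(\bar Y_v)\ge mL-\delta-O(m^3\lambda)$. Thus
\[
\iota\le\tau L-nR^\s+27\delta+O(m^3\lambda).
\]
Since $D_0L-nR_\mu=(1-\mu)(\tau L-nR^\s)+\mu\delta$, we obtain
\begin{equation}
(1-\mu)\iota+(28\mu-27)\delta\le O(\eta_0).
\end{equation}
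Both coefficients are positive, so $\iota$ and every $\delta_j$ are at most $O(\eta_0)$.

Take $J_{v,a}=\bar X_{v,a}$. By \eqref{full}, condition \eqref{H2} holds with $\eta=O(\eta_0)$, and
$\sum_aH(J_{v,a})\le\rho_v+\sum_aH(\bar X_{v,a}|M)\le L+O(\eta_0)$.
Moreover, $\kappa(\bar X_{T,\alpha}|J_{v,\alpha_v})$ is the mutual information between $\bar X_{T,\alpha}$ and $\bar Z_{v,\alpha_v}$ given the other data inputs, so it is at most $\iota$. Theorem~\ref{thm:ent} applies with $\eta=O(m^2\eta_0)$ and yields (B2).

\section{Proof of Theorem~\ref{thm:ent}}\label{app:ent}

We first show that a signal can be split according to the colorings of a triple, and that its splitting at a vertex is nearly unique. We then derive the false identity $\bm I=-\bm I$ by $O(m^4)$ local moves. Finally, we carry out these moves on random variables at a small cost in information.

\subsection{Splitting a Signal}

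For independent $A,A',J,J'$, we have
\begin{equation}\label{basic}
\kappa(A|J+J')\le\kappa(A|J),\quad
\kappa(A+A'|J)\le\kappa(A|J)+\kappa(A'|J),\quad
\kappa(A|J)\le\kappa(A|A')+\kappa(A'|J).
\end{equation}
The first inequality is data processing. The other two follow from it and from
$\kappa(A|J)\le\kappa(A+A'|J)=\kappa(A|A'+J)+\kappa(A'|J)$.

For independent copies $J_1,J_2,\dots$ of $J$,
\[
2H(J_1+J_3)\ge H(J_2-J_1,J_1+J_3)\ge H(J_2-J_1)+H(J).
\]
Thus $\kappa(-J|J)\le2\kappa(J|J)$, and \eqref{basic} gives
\begin{equation}\label{neg}
\kappa(-A|J)\le\kappa(A|J)+2\kappa(J|J).
\end{equation}
If $u=u_1+\dots+u_r$ with arbitrary dependence, then
$\kappa(u|J_1+\dots+J_r)\le I((u_i)_i;(u_i+J_i)_i)\le\sum_i\kappa(u_i|J)$. By \eqref{basic},
\begin{equation}\label{dep}
\kappa(u|J)\le\sum_i\kappa(u_i|J)+r\kappa(J|J).
\end{equation}

An $r$-sum has \emph{color $a$ at $v$} if each of its terms comes from a pair $(T,\alpha)$ with $v\in T$ and $\alpha_v=a$. Different terms may use different triples.

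\begin{lemma}\label{lem:uniq}
For $a\in\mathbb Z_3$, let $u_a$ be a $36$-sum of color $a$ at $v$. Whatever their joint distribution,
\[
H(u_0,u_1,u_2\,|\,u_0+u_1+u_2)\le866\eta.
\]
\end{lemma}

\noindent\textbf{\textit{Proof:}} Take $J_a\sim J_{v,a}$ independent of each other and of $u=(u_0,u_1,u_2)$. Write \eqref{H3} as $b+2\theta\le L+\eta$, where $b=\sum_aH(J_a)$. Fix $T\ni v$ and put $S_a=\sum_{\alpha:\alpha_v=a}X_{T,\alpha}$. By \eqref{basic}, both $\sum_a\kappa(S_a|J_a)$ and $\kappa(S_T|\sum_aJ_a)$ are at most $\theta$. Hence $b\ge H(\sum_aJ_a)\ge L-\eta-\theta$, and so
\[
\theta\le2\eta,\qquad b-H\Big(\sum_aJ_a\Big)\le2\eta.
\]
Since $\kappa(J_a|S_a)=\kappa(S_a|J_a)+H(J_a)-H(S_a)$ and $\sum_aH(S_a)\ge H(S_T)$, we also have
\[
\sum_a\kappa(J_a|J_a)\le\sum_a\big(\kappa(J_a|S_a)+\kappa(S_a|J_a)\big)\le2\theta+b-H(S_T)\le2\eta.
\]
By \eqref{neg}, each term $A$ of $u_a$ satisfies $\kappa(A|J_a)\le6\eta$. By \eqref{dep}, $\kappa(u_a|J_a)\le36\cdot8\eta$. With $V_a=u_a+J_a$, we conclude that
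\begin{align*}
H\Big(u\,\Big|\sum_au_a\Big)&=H\Big(u\,\Big|\sum_au_a,J_0,J_1,J_2\Big)\le H\Big(V_0,V_1,V_2\,\Big|\sum_aV_a\Big)\\
&\le\sum_aH(V_a)-H\Big(\sum_aJ_a\Big)\le b+864\eta-H\Big(\sum_aJ_a\Big)\le866\eta.\tag*{$\Box$}
\end{align*}

\begin{lemma}\label{lem:split}
Let $O$ be a finite collection of random variables that determines a $54$-sum $w$, and let $T$ be a triple. On an extension of the probability space,
\[
w=z+\sum_{\alpha\in\mathcal A_T}w^\alpha,\qquad I(O;z)\le2\eta,
\]
where each $w^\alpha$ is a difference of two variables distributed as $X_{T,\alpha}$.
\end{lemma}

\noindent\textbf{\textit{Proof:}} Draw $A_\alpha\sim X_{T,\alpha}$ independently of each other and of $O$, and put $V=w+\sum_\alpha A_\alpha$. Given $V$, draw $(z,(A'_\alpha))$ from the conditional distribution of $(w,(A_\alpha))$, independently of everything else. Then $A'_\alpha\sim X_{T,\alpha}$ and $V=z+\sum_\alpha A'_\alpha$, so we may take $w^\alpha=A'_\alpha-A_\alpha$. As $V$ is an $81$-sum, $I(O;z)\le I(O;V)=H(V)-H(S_T)\le2\eta$.\hfill$\Box$

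\subsection{A Short Sequence of Local Moves}

Let $N=2^{3^m}$. All matrices below are signed permutation matrices of size $N\times N$. They appear only in the analysis and are never computed by the reduction.

A \emph{gate} is either a constant matrix, or a control vertex $v$ together with three matrices $\bm Q_0,\bm Q_1,\bm Q_2$. In the latter case, its value is $\bm Q_a$ when $v$ has color $a$. A \emph{word} is a finite sequence of gates, and its value is the product of their values. The inverse of a word is obtained by reversing it and inverting all matrices.

A \emph{move} replaces a contiguous subword by another word, subject to two conditions. Both must have length at most six, and either may be empty. Moreover, some triple $T$ must contain all their control vertices, and their values must agree for every $\alpha\in\mathcal A_T$. Moves are reversible.

\begin{lemma}\label{lem:word}
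If $\mathcal G$ is not $3$-colorable, then $O(m^4)$ moves transform the empty word into the constant gate $-\bm I$.
\end{lemma}

\noindent\textbf{\textit{Proof:}} Write $\mathbb R^N=\bigotimes_{y\in\mathbb Z_3^m}\mathbb R^2$. Let $\Lambda_y$ and $\Phi_y$ act on factor $y$ as
$\left(\begin{smallmatrix}1&0\\0&-1\end{smallmatrix}\right)$ and
$\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$, respectively. Let $\pi_v$ be the permutation of $\mathbb Z_3^m$ that adds one to coordinate $v$. Let $U_v$ be the gate controlled by $v$ that, for color $a$, moves each factor $y$ to position $\pi_v^a(y)$. Consider the word
\[
\Omega=U_1\cdots U_m\,\Lambda_{\bm0}\,U_m^{-1}\cdots U_1^{-1}.
\]
The matrix $\Phi=\prod_y\Phi_y$ commutes with all permutations of the factors and anticommutes with $\Lambda_{\bm0}$. Hence $O(m)$ moves give
\begin{equation}\label{anti}
\Phi\,\Omega\ \longrightarrow\ (-\bm I)\,\Omega\,\Phi.
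\end{equation}

For an edge $e=\{u,v\}$, let $\mathcal Y_e=\{y:y_u=y_v\}$. These sets cover $\mathbb Z_3^m$, because $\mathcal G$ is not $3$-colorable. Assign each $y$ to one edge $e$ with $y\in\mathcal Y_e$, and let $\Phi_e$ be the product of the $\Phi_y$ assigned to $e$. Then $\Phi=\prod_e\Phi_e$.

Fix $e=\{u,v\}$ and let $\Omega_e=U_uU_v\Lambda_{\bm0}U_v^{-1}U_u^{-1}$. For a proper coloring $\alpha$ of any triple containing $e$, the value of $\Omega_e$ is some $\Lambda_y$ with $y_u=\alpha_u\ne\alpha_v=y_v$. It therefore acts on a factor outside $\mathcal Y_e$.

For $t\notin e$, the permutation $\pi_t$ preserves $\mathcal Y_e$. One move thus replaces $U_t$ by $U_t'U_t''$, where $U_t''$ performs its permutation on the factors in $\mathcal Y_e$, and $U_t'$ on the remaining factors. The values of all gates $U_u$, $U_v$, $U_t'$, $U_t''$ with $t\notin e$ have the following commutation properties: the unsplit gates commute with each other, and the primed and doubly primed gates commute with each other. The reason is that they act by translations, on $\mathbb Z_3^m$ in the first case and on each of the two parts in the second.

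First move $U_uU_v$ and its inverse next to $\Lambda_{\bm0}$. Then split the other gates and sort them. After $O(m^2)$ moves, $\Omega$ has become
\[
U'U''\,\Omega_e\,(U'')^{-1}(U')^{-1},\qquad\text{where }U'=\prod_{t\notin e}U_t',\quad U''=\prod_{t\notin e}U_t''.
\]
Replacing $U_t''\Omega_e$ by $\Omega_eU_t''$ is a move for the triple $\{t,u,v\}$, since the two parts act on disjoint factors. So $U''$ cancels against its inverse, leaving $U'\Omega_e(U')^{-1}$. The gate $\Phi_e$ acts only on factors in $\mathcal Y_e$. It therefore passes each $(U_t')^{\pm1}$, and the word $\Omega_e$, in one move. Restoring $\Omega$, we have transformed $\Phi_e\Omega$ into $\Omega\Phi_e$ in $O(m^2)$ moves.

There are $O(m^2)$ edges, so $O(m^4)$ moves transform $\Phi\Omega$ into $\Omega\Phi$. Reversing them and using \eqref{anti} transforms $\Omega\Phi$ into $(-\bm I)\Omega\Phi$. Finally, create $(\Omega\Phi)(\Omega\Phi)^{-1}$ from the empty word, apply this transformation, and cancel. Creating and cancelling take $O(m)$ moves.\hfill$\Box$

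\subsection{Analysis of the Revealed Information}

Let $\bm W$ consist of $N$ independent copies of $S_T$, for one fixed triple. Then $H(\bm W)\ge N(L-\eta)$. We maintain a list $\Xi$ of revealed random variables, which is initially empty. Write $\bm w\equiv\bm w'$ if $\bm w-\bm w'$ is a function of $\Xi$. This relation is compatible with sums and with our matrices, and it persists when $\Xi$ grows.

A \emph{state} is a vector of $N$ entries, each a $54$-sum. A constant gate $\bm Q$ \emph{links} a state $\bm w$ to a state $\bm w'$ if $\bm w'\equiv\bm Q\bm w$. A gate $(v;\bm Q_0,\bm Q_1,\bm Q_2)$ links them if
\begin{equation}\label{link}
\bm w\equiv\sum_a\bm u^a,\qquad\bm w'\equiv\sum_a\bm Q_a\bm u^a
\end{equation}
for some vectors $\bm u^a$ whose entries are $18$-sums of color $a$ at $v$. A word links $\bm w$ to $\bm w'$ if its gates, read from right to left, link the consecutive members of a chain of states from $\bm w$ to $\bm w'$. For the empty word, this means $\bm w\equiv\bm w'$. Links depend only on the classes of the states under $\equiv$.

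\begin{lemma}\label{lem:move}
Suppose that a word links $\bm W$ to $\bm W$, and apply one move to it. The probability space and $\Xi$ can be extended so that the new word links $\bm W$ to $\bm W$, while $I(\bm W;\Xi)$ increases by at most $5200N\eta$.
\end{lemma}

\noindent\textbf{\textit{Proof:}} Let $T$ be the triple of the move, and let $\bm w_0,\dots,\bm w_\ell$ be the states along the old subword, where $\ell\le6$. Apply Lemma~\ref{lem:split} to the entries of $\bm w_0$ one at a time, taking $O$ to be all variables constructed so far. Append each $z$ to $\Xi$. Since $I(\bm W;z|\Xi)\le I(O;z)$, this costs at most $2N\eta$ in total. We now have $\bm w_0\equiv\sum_\alpha\bm w^\alpha$.

Let $\bm A_j(\alpha)$ be the value under $\alpha$ of the rightmost $j$ gates of the old subword. We arrange by induction that
\begin{equation}\label{ind}
\bm w_j\equiv\sum_\alpha\bm A_j(\alpha)\bm w^\alpha.
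\end{equation}
This holds for $j=0$, and the step is immediate for a constant gate. Suppose that gate $j$ is controlled by $v\in T$, with vectors $\bm u^a$ as in \eqref{link}. Put
\[
\tilde{\bm u}^a=\sum_{\alpha:\alpha_v=a}\bm A_{j-1}(\alpha)\bm w^\alpha.
\]
This sum has at most nine terms, and the matrices are signed permutations. Its entries are therefore $18$-sums of color $a$ at $v$. By induction, $\sum_a(\bm u^a-\tilde{\bm u}^a)$ is a function of $\Xi$. Append the three differences $\bm u^a-\tilde{\bm u}^a$ to $\Xi$. By Lemma~\ref{lem:uniq}, applied to each entry, their conditional entropy given the previous list is at most $866N\eta$. Now $\bm w_j\equiv\sum_a\bm Q_a\tilde{\bm u}^a$, which is \eqref{ind}.

Define $\bm A'_j(\alpha)$ in the same way for the new subword, and put $\bm w'_j=\sum_\alpha\bm A'_j(\alpha)\bm w^\alpha$. These are states, because $|\mathcal A_T|\le27$. Grouping the terms by the color of the control vertex shows that the new gates link them. The first of these states is equivalent to $\bm w_0$. The last is equivalent to $\bm w_\ell$, by \eqref{ind} and the definition of a move. The links outside the subword are unaffected. The total cost is at most $(2+6\cdot866)N\eta\le5200N\eta$.\hfill$\Box$

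The empty word links $\bm W$ to itself. By Lemmas~\ref{lem:word} and~\ref{lem:move}, there is a list $\Xi$ with $I(\bm W;\Xi)\le O(m^4N\eta)$ for which $\bm W\equiv-\bm W$. Thus $2\bm W$ is a function of $\Xi$. The group is torsion-free, so $\bm W$ is a function of $\Xi$ as well. Therefore
\[
N(L-\eta)\le H(\bm W)=I(\bm W;\Xi)\le O(m^4N\eta).
\]
Dividing by $N$ proves Theorem~\ref{thm:ent}.

\section{Proof of Theorem~\ref{thm:pow}}\label{app:pow}

We encode label cover by linear dependencies, in the spirit of \cite{ABSS}, and use two known results.

\emph{Label cover \cite{ALMSS,Raz}.} An instance is a bipartite multigraph with a nonempty relation $\Pi_e\subseteq[q]^2$ for each edge $e$. A labeling of the vertices by $[q]$ satisfies $e$ if the labels of its endpoints form a pair in $\Pi_e$. For every $s>0$ there is a $q$ such that it is NP-hard to distinguish instances in which all edges can be satisfied from those in which at most a fraction $s$ can be satisfied.

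\emph{Expander codes \cite{SS}.} For every $\gamma>0$ there are $\delta>0$, $w$, and $d_0$ with the following property. For each $d\ge d_0$, one can construct in time polynomial in $d$ a $0/1$ matrix $\bm A_d$ with $d$ columns, at most $\gamma d$ rows, and at most $w$ ones per column, in which any set of at most $\delta d$ columns is linearly independent. To obtain it, take the parity-check matrix of a high-rate expander code whose length exceeds $d$ by at most a constant factor, and delete the surplus columns. Independence over $\mathbb F_2$ implies independence over $\mathbb C$, since an odd minor is nonzero.

\subsection{Channel Construction}

Choose $\gamma=\epsilon/4$, then $\delta$, $w$, and $d_0$, and then $q$ for $s=\delta^3$. Delete isolated vertices and repeat every edge $d_0$ times, so that each vertex $x$ has degree $d_x\ge d_0$. Let $B$ be the number of edges.

Bob has one antenna for each edge. For each edge $e=(x,x')$ and each $(a,a')\in\Pi_e$, there is a user $(e,a,a')$, heard by antenna $e$. Define a matrix $\tilde{\bm G}$, with one column per user, from the following blocks of rows:
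\begin{itemize}
\item one global block, based on $\bm A_B$, whose columns are indexed by all edges;
\item one block for each vertex $x$ and label $a$, based on $\bm A_{d_x}$, whose columns are indexed by the edges at $x$.
\end{itemize}
The column of user $(e,a,a')$ contains column $e$ of the corresponding matrix in the global block and in the blocks $(x,a)$ and $(x',a')$. It is zero elsewhere. Eve's matrix $\bm G$ repeats every row of $\tilde{\bm G}$ exactly $q^2$ times, so $\bm G^H\bm G=q^2\tilde{\bm G}^H\tilde{\bm G}$.

\subsection{Satisfiable Instances}

Give power $P$ to the $B$ users that agree with a satisfying labeling, and zero to the others. Then $\sum_kI(X_k;\bm Y)=B\log(1+P)$. The active columns of $\tilde{\bm G}$ occupy at most $\gamma B+\gamma\sum_xd_x=3\gamma B$ rows and contain at most $3wB$ ones. By concavity of the logarithm, and since $r\log(1+t/r)$ increases with $r$,
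\[
I(X_{\mathcal K};\bm Z)\le3\gamma B\log(1+wq^2P/\gamma).
\]
Also $C_1\le B\log(1+q^2P)$. Hence
\[
\frac{R_{\rm inde}^\s}{C_1}\ge\frac{\log(1+P)-3\gamma\log(1+wq^2P/\gamma)}{\log(1+q^2P)}.
\]
The right side depends only on $\epsilon$ and $P$, and tends to $1-3\epsilon/4$ as $P\to\infty$. This gives case (a).

\subsection{Unsatisfiable Instances}

Suppose that no labeling satisfies more than a fraction $\delta^3$ of the edges. We claim that users on distinct edges always have linearly independent columns in $\tilde{\bm G}$.

Otherwise, some nonempty set $\mathcal S$ of users on distinct edges supports a linear dependency with all coefficients nonzero. The global block forces $|\mathcal S|>\delta B$. Let $\mathcal L_x$ be the set of labels that the users in $\mathcal S$ assign to $x$. For each $a\in\mathcal L_x$, the block $(x,a)$ forces more than $\delta d_x$ of these users to assign $a$ to $x$. At most $d_x$ users in $\mathcal S$ involve $x$, so $|\mathcal L_x|<1/\delta$. Choose a label uniformly and independently from each nonempty $\mathcal L_x$. Every edge used by $\mathcal S$ is then satisfied with probability more than $\delta^2$. Some labeling thus satisfies more than $\delta^3B$ edges, which is a contradiction.

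Now fix any $\bm f\ge\bm0$. Let $\mathcal S$ contain one user of largest power from each edge. An edge has at most $q^2$ users, so
\[
2^{I(X_{\mathcal K};\bm Y)}\le\prod_{k\in\mathcal S}(1+q^2f_k).
\]
For a set $\mathcal U$ of users, let $\tilde{\bm G}_{\mathcal U}$ consist of their columns. By the claim, $\det(\tilde{\bm G}_{\mathcal U}^H\tilde{\bm G}_{\mathcal U})$ is a positive integer whenever $\mathcal U\subseteq\mathcal S$. Expanding in principal minors, all of which are nonnegative, gives
\[
2^{I(X_{\mathcal K};\bm Z)}=\sum_{\mathcal U\subseteq\mathcal K}\det(\tilde{\bm G}_{\mathcal U}^H\tilde{\bm G}_{\mathcal U})\prod_{k\in\mathcal U}q^2f_k\ \ge\ \prod_{k\in\mathcal S}(1+q^2f_k).
\]
Thus $R_{\rm joint}^\s(\bm f)=0$. This is case (b), and Theorem~\ref{thm:pow} follows.

\end{document}
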